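\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcounter{mainres}
\newenvironment{mainresult}[1]{\begin{framed}\stepcounter{mainres}\noindent\textbf{Main Result \themainres\ (#1):}}{\end{framed}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}

\title{The Sketch Size of Eigenvalue-Corrected Influence Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Influence scores $g^\top(F+\lambda I)^{-1}g'$ are often computed from randomly projected data. For the empirical Fisher and for K-FAC, Hu, Hu, Ma and Zhao (2026) showed that the sketch size is set by the rank when $\lambda=0$ and by the effective dimension when $\lambda>0$. They left open the case of eigenvalue-corrected K-FAC (EK-FAC).

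We prove that neither guarantee extends to EK-FAC computed from projected data, and we find what replaces them. Our lower bounds hold for every oblivious sketch, every decoder, and every prescribed simple spectrum of the Kronecker factors.
(i)~\textbf{Unregularized projection}: a factor of rank two in $\R^d$ needs a sketch with $d-1$ rows.
(ii)~\textbf{Regularized projection}: a factor with $k\ge2$ eigenvalues above the regularization level needs $\Omega(k^2/\eps^2)$ rows in high dimension, even for a single score. For geometric spectra the requirement is exponential in the effective dimension.
(iii)~\textbf{Optimality}: for each spectrum, an explicit quantity built from the eigenvalues and their relative gaps gives the optimal sketch size, up to logarithmic factors and a constant factor in $\eps$. Running EK-FAC on a Gaussian projection of the data attains it.
\end{abstract}

\section{Introduction}\label{sec:intro}

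Influence functions estimate the effect of a training example on a prediction by pairing two gradients through an inverse curvature matrix \citep{koh}. Two devices make this affordable in large networks. One is a structured curvature, such as K-FAC \citep{martens} or its eigenvalue-corrected refinement EK-FAC \citep{george,grosse}. The other is random projection \citep{park,choe}. \citet{hu} analyzed the combination of projection with K-FAC. Without regularization, each Kronecker factor can be sketched down to its rank with no error. With regularization, about $\eps^{-2}$ times its effective dimension is enough. Their first open problem asks for a projection theory for EK-FAC.

For the empirical Fisher and for K-FAC, fitting the curvature to the projected data gives exactly $PFP^\top$. This is why nothing has to be kept in the original dimension. EK-FAC lacks this property: it keeps the diagonal of the Fisher in an eigenbasis, and projection moves the eigenbasis. We ask how large the sketch must be for EK-FAC influence to be recoverable from projected data by any method.

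A dataset of two examples shows the difficulty. Give them orthogonal backpropagated gradients and linearly independent activations $a_1,a_2$, all of different lengths. The unregularized EK-FAC self-influence of the first example is $2$ if $a_1\perp a_2$, and $4$ otherwise. A sketch that preserves this score must therefore detect exact orthogonality.

\paragraph{Setup and Notation.}
A dataset for one layer is a list of pairs $(a_t,e_t)\in\R^{d_A}\times\R^{d_E}$, $t\le n$, with training gradients $a_t\otimes e_t$. Write $\langle\cdot\rangle$ for the average over $t$. The Kronecker factors are
\[
A=\langle aa^\top\rangle=\sum_{i\le r_A}\alpha_iu_iu_i^\top,\qquad E=\langle ee^\top\rangle=\sum_{j\le r_E}\gamma_jv_jv_j^\top .
\]
We assume $\alpha_1>\dots>\alpha_{r_A}>0$ and $\gamma_1>\dots>\gamma_{r_E}>0$, so that the EK-FAC matrix
\[
F=\sum_{i,j}\big\langle(u_i^\top a)^2(v_j^\top e)^2\big\rangle\,(u_i\otimes v_j)(u_i\otimes v_j)^\top
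\]
is well defined. Its range contains every training gradient. Put $\tau_\lambda(g,g')=g^\top(F+\lambda I)^{-1}g'$, with the pseudoinverse when $\lambda=0$. For $L\ge1$, let $\mathcal C$ be the class of datasets with the spectra $\alpha,\gamma$ such that
\begin{equation}\label{eq:moment}
\big\langle(u^\top a)^2(v^\top e)^2\big\rangle\le L\,(u^\top Au)(v^\top Ev)\qquad\text{for all }u,v.
\end{equation}
Every dataset satisfies \eqref{eq:moment} for some $L$. By Cauchy--Schwarz, $L=O(1)$ if the marginals of $a$ and $e$ have bounded kurtosis. All our lower bounds allow $L=1$.

A \emph{scheme} consists of random matrices $P_A\in\R^{m_A\times d_A}$ and $P_E\in\R^{m_E\times d_E}$, independent of the data, and a decoder. Let $P=P_A\otimes P_E$. The decoder knows $P_A,P_E,\alpha,\gamma,L,\lambda$, and it sees all the pairs $(P_Aa_t,P_Ee_t)$. Given $(Pg,Pg')$, it returns a number $\hat\tau$. We use the error criterion of \citet{hu}:
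\begin{equation}\label{eq:goal}
|\hat\tau-\tau_\lambda(g,g')|\le\eps\sqrt{\tau_0(g,g)\,\tau_0(g',g')}.
\end{equation}
The scheme is \emph{uniformly $\eps$-accurate} if, on each dataset in $\mathcal C$, with probability at least $2/3$, \eqref{eq:goal} holds for all $g,g'\in\range(F)$. It is \emph{pointwise $\eps$-accurate} if, on each dataset in $\mathcal C$ and for each training gradient $g=g'$, \eqref{eq:goal} holds with probability at least $2/3$. The \emph{plug-in} decoder returns $\tilde\tau_\lambda(g,g')=(Pg)^\top(\tilde F+\lambda I)^{-1}Pg'$, where $\tilde F$ is the EK-FAC matrix of the projected dataset.

For $\lambda>0$, set
\[
x_i=\frac{L\alpha_i\gamma_1}{\lambda},\qquad f(x)=\frac{x}{1+x},\qquad\psi(x)=\frac{x^2}{(1+x)^{3/2}},
\]
and define
\[
D_A=\sum_if(x_i),\qquad T_A=\max_{1\le k<r_A}k\,x_{k+1},\qquad
G_A(\eps)=\max_{i<r_A:\ x_i\ge\sqrt\eps}\ \psi(x_i)^2\,\frac{x_ix_{i+1}}{(x_i-x_{i+1})^2}.
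\]
An empty maximum is zero. For $L=1$, $D_A$ is the effective dimension that governs K-FAC. The quantity $T_A$ is within a factor $1+\log r_A$ of $\sum_{i\ge2}x_i$, and $G_A$ is a weighted inverse squared relative gap. Exchanging $A$ and $E$ defines $D_E,T_E,G_E$, and every lower bound below has a twin for $m_E$. The letters $c,C$ denote positive absolute constants, $\lesssim$ and $O(\cdot)$ hide absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm.

\paragraph{Our Contributions.}
Without regularization, the barrier moves from the rank to the ambient dimension.

\begin{mainresult}{Unregularized projection, Theorem~\ref{thm:unreg}}
If $m_A\le d_A-r_A$, no scheme approximates the self-influence $\tau_0(g,g)$ within a factor smaller than $\sqrt{r_A}$. For K-FAC, $m_A=r_A$ and $m_E=r_E$ give exact answers.
\end{mainresult}

Regularization makes sketching possible again, but at a size well above the effective dimension.

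\begin{mainresult}{Regularized projection, Theorem~\ref{thm:gap} and Corollary~\ref{cor:every}}
For every spectrum, pointwise $\eps$-accuracy requires
\[
m_A\gtrsim\min\{d_A-r_A,\ G_A(80\eps)/\eps^2\}.
\]
If $k\ge2$ of the $x_i$ are at least $1$, then $G_A(80\eps)\gtrsim k^2+x_2$.
\end{mainresult}

There is one further obstruction, $T_A$, and an upper bound shows that there are no others.

\begin{mainresult}{Optimal sketch size, Theorems~\ref{thm:upper}, \ref{thm:gap} and \ref{thm:trace}}
Suppose that $x_2\ge1$ for both factors and that $d_A,d_E$ are large. Uniform $\eps$-accuracy requires
\[
m_A\gtrsim\big(T_A+G_A(80\eps)\big)/\eps^2 .
\]
Gaussian sketches with the plug-in decoder achieve it with $m_A=\tilde O\big((T_A+G_A(c\eps))/\eps^2\big)$, and likewise for $m_E$. Here $\tilde O$ hides powers of the logarithms of $r_A$, $2+G_A(c\eps)$ and $1/\eps$.
\end{mainresult}

Thus EK-FAC, which lies between K-FAC and the full Fisher as an approximation, can be far harder to sketch than either.

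\subsection{Related Works}

The closest work is \citet{hu}. Their regularized lower bound concerns Gaussian sketches, one estimator, and one family of spectra. Their upper bounds rest on a ridge embedding of the kind proved by \citet{cnw}, which we also use. \citet{lejeune} describe the extra regularization created by a sketch, and \citet{seth} study that effect for influence scores, including under Kronecker sketches. All of these works treat the compression $PFP^\top$ of a fixed matrix. \citet{heo} compress gradients using an EK-FAC basis fitted beforehand to unprojected data, and \citet{eschenhagen} examine eigenvalue correction in inexact eigenbases for optimizers. We know of no earlier upper or lower bound for EK-FAC influence computed from projected data.

Our tools come largely from the statistics of principal components. There the ratio $\alpha_i\alpha_k/(\alpha_i-\alpha_k)^2$ is known to govern eigenvector estimation \citep{wahl}. Rotating two eigenvectors \citep{li} and packing around a leading eigenvector \citep{vu} are standard ways to prove lower bounds, as is testing an oblivious sketch on a random subspace \citep{nn}. We add datasets on which a small rotation changes an influence score, with the right weight $\psi$.

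Step~2 in the proof of Lemma~\ref{lem:eig} adapts the contraction argument of \citet{jw}. Their hypothesis sums over the whole spectrum, so applying it directly would cost the square of the trace of the small eigenvalues. We first eliminate those eigenvalues by a Schur complement. We then control all the remaining eigenvectors jointly, in a weighted operator norm.

\section{Projection-Based Approximation of EK-FAC Influence}\label{sec:main}

\subsection{Whitened Coordinates and Hard Datasets}\label{sec:coord}

Write $r=r_A$, $U=(u_1,\dots,u_r)$, $\Lambda=\diag(\alpha_i)$ and $X=\diag(x_i)$. Let $b_1,\dots,b_r$ be the standard basis of $\R^r$. For $y\in[0,\infty)^r$, an orthogonal matrix $O=(o_1,\dots,o_r)$ and $0\preceq Q\preceq I$, define
\[
\Phi(y,O,Q)=\sum_ih(y_i,\,o_i^\top Qo_i)\,o_io_i^\top,\qquad h(y,\rho)=\frac{y}{1+\rho y}.
\]
Put $\xi=\Lambda^{-1/2}U^\top a$ and $Q_j=\langle\xi\xi^\top(v_j^\top e)^2\rangle/(L\gamma_j)$. By \eqref{eq:moment}, $0\preceq Q_j\preceq I$. The $(i,j)$ eigenvalue of $F$ is $L\alpha_i\gamma_j(Q_j)_{ii}$. Each $g\in\range(A)\otimes\range(E)$ can be written as $g=\sum_j\sqrt{L\gamma_j}\,(U\Lambda^{1/2}z_j)\otimes v_j$ with $z_j\in\R^r$. In these coordinates,
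\begin{equation}\label{eq:coord}
\tau_\lambda(g,g')=\sum_jz_j^\top\,\Phi\big(\tfrac{\gamma_j}{\gamma_1}x,I,Q_j\big)\,z_j',\qquad
\tau_0(g,g)=\sum_{i,j}\frac{z_{j,i}^2}{(Q_j)_{ii}} .
\end{equation}
Here and below, terms with a zero denominator are omitted.

\paragraph{Hard datasets.}
Take a matrix $U\in\R^{d_A\times r}$ with orthonormal columns (a \emph{frame}), an orthogonal matrix $R=(o_1,\dots,o_r)$, and a diagonal $0\preceq Q\preceq I$. Fix the $v_j$ and an integer $n\ge Lrr_E+r_E$. The dataset consists of the examples
\[
\Big(\sqrt{n/r_E}\;U\Lambda^{1/2}R^\top b_k,\ \sqrt{Lr_EQ_{kk}\gamma_j}\;v_j\Big),\qquad k\le r,\ j\le r_E,
\]
the examples $\big(0,\sqrt{(n-Lr_E\tr Q)\gamma_j}\,v_j\big)$ for $j\le r_E$, and enough copies of $(0,0)$ to make $n$ in total. Its factors are $U\Lambda U^\top$ and $E$. Its empirical Fisher is
\begin{equation}\label{eq:fisher}
L\,\big(U\Lambda^{1/2}R^\top QR\Lambda^{1/2}U^\top\big)\otimes E\ \preceq\ L\,A\otimes E,
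\end{equation}
so it belongs to $\mathcal C$, and $Q_j=R^\top QR$ for all $j$. Let $g(z)=\sqrt{L\gamma_1}\,(U\Lambda^{1/2}R^\top z)\otimes v_1$. Then $\sqrt{nQ_{kk}}\,g(b_k)$ is a training gradient, and \eqref{eq:coord} gives
\begin{equation}\label{eq:hard}
\tau_\lambda(g(z),g(z'))=z^\top\Phi(x,R,Q)\,z',\qquad\tau_0(g(z),g(z))=\sum_i\frac{(o_i^\top z)^2}{o_i^\top Qo_i}.
\end{equation}
These scores do not depend on $U$. The projected dataset and the projected queries $Pg(z)$ depend on $(U,R)$ only through $P_AU\Lambda^{1/2}R^\top$.

\paragraph{Random frames.}
Let $U$ be a uniform $d\times k$ frame. Let $B$ be an independent $m\times d$ matrix with $m\le d-k$. Factor $B=B'B''$, where $B''$ has $m$ orthonormal rows. Then $BU=B'V$, where $V=B''U$ is independent of $B$ and is distributed as the top $m$ rows of $U$. The density of $V$ is proportional to
\begin{equation}\label{eq:density}
\det(I_k-V^\top V)^{(d-m-k-1)/2}\quad\text{on }\{V^\top V\prec I_k\}
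\end{equation}
\citep[Chapter 7]{eaton}. For fixed $m$ and $k$, the matrix $\sqrt d\,V$ converges in total variation to a standard Gaussian matrix as $d\to\infty$ \citep{del}.

\subsection{Unregularized Projection}\label{sec:unreg}

For K-FAC, it is enough that each factor sketch be injective on the range of its factor \citep[Theorem 5]{hu}. For EK-FAC, injectivity does not give even an approximation.

\begin{theorem}[Ambient-dimension barrier]\label{thm:unreg}
Let $\lambda=0$, $r_A\ge2$, $m_A\le d_A-r_A$ and $1\le K<\sqrt{r_A}$. For every scheme there are a dataset in $\mathcal C$ and a training gradient $g$ such that
\[
\Pr\big(\tau_0(g,g)/K\le\hat\tau\le K\tau_0(g,g)\big)<2/3 .
\]
\end{theorem}

\begin{proof}
Use the hard dataset with $Q=b_1b_1^\top$ and a uniform frame $U$, and let $g=\sqrt n\,g(b_1)$. By \eqref{eq:hard}, $\tau_0(g,g)/n$ is the number of nonzero entries in the first row of $R$. It equals $1$ for $R=I$, and it equals $r$ for suitable $R$ arbitrarily close to $I$. Since $K^2<r$, a successful decoder would tell these two cases apart with probability $2/3$ under each. The two laws of $V\Lambda^{1/2}R^\top$ would then be at total variation distance at least $1/3$. But $V\Lambda^{1/2}$ has a density by \eqref{eq:density}, and rotations act continuously on $L^1$. Hence the distance tends to zero as $R\to I$.
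\end{proof}

\subsection{Regularized Projection: Upper Bound}\label{sec:upper}

We give the upper bound first, since its proof explains the weight $\psi$.

\begin{theorem}[Upper bound for projected EK-FAC]\label{thm:upper}
Let $0<\lambda\le L\alpha_1\gamma_1$ and $\eps,\delta\in(0,1)$. Let $P_A$ and $P_E$ have i.i.d.\ $N(0,1/m_A)$ and $N(0,1/m_E)$ entries. Put $M_A=1+G_A(c\eps)$, and suppose that
\[
m_A\ge\frac{C}{\eps^2}\Big(D_A+M_A\log^3\frac{2M_A}{\eps\delta}\Big),
\]
and likewise for $m_E$. Then, on each dataset in $\mathcal C$, with probability at least $1-\delta$,
\[
|\tilde\tau_\lambda(g,g')-\tau_\lambda(g,g')|\le\eps\sqrt{\tau_0(g,g)\,\tau_0(g',g')}\qquad\text{for all }g,g'\in\range(F).
\]
\end{theorem}

\begin{proof}
We assume the hypotheses with $G(\eps)$ in place of $G(c\eps)$ and with $\eps$ small, and we prove an error bound of $O(\eps)$. Replacing $\eps$ by $c\eps$ then gives the theorem. We sketch one factor at a time.

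Let $W=P_AU$ and $\hat X=X^{1/2}W^\top WX^{1/2}$. The matrix $W$ has i.i.d.\ $N(0,1/m_A)$ entries. An eigenbasis $(\tilde u_i)$ of $P_AAP_A^\top$ gives a singular value decomposition $W\Lambda^{1/2}=\sum_i\hat\alpha_i^{1/2}\tilde u_io_i^\top$. Complete the $o_i$ to an orthogonal matrix $O$, with $\hat\alpha_i=0$ for the added vectors. Then $\hat X=\sum_i\hat x_io_io_i^\top$ with $\hat x_i=L\hat\alpha_i\gamma_1/\lambda$.

Let $\mathcal D'$ be the dataset $(P_Aa_t,e_t)$. Since $\tilde u_i^\top P_Aa=\hat\alpha_i^{1/2}o_i^\top\xi$, the score in $\mathcal D'$ of the gradients $(P_A\otimes I)g$ and $(P_A\otimes I)g'$ is
\[
\sum_jz_j^\top\hat\Phi_jz_j',\qquad\hat\Phi_j=\Phi\big(\tfrac{\gamma_j}{\gamma_1}\hat x,O,Q_j\big).
\]
Let $\Phi_j$ be the corresponding matrix in \eqref{eq:coord}. Lemmas~\ref{lem:eig} and~\ref{lem:stab} in Appendix~\ref{app:upper} show that, with probability at least $1-\delta/2$,
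\[
\big\|(I+\Phi_j)^{-1/2}(\hat\Phi_j-\Phi_j)(I+\Phi_j)^{-1/2}\big\|\lesssim\eps\qquad\text{for all }j.
\]
By Cauchy--Schwarz, for all $g,g'\in\range(A)\otimes\range(E)$ the score changes by $O(\eps)\sqrt{\cN(g)\cN(g')}$, where
\[
\cN(g)=\sum_jz_j^\top(I+\Phi_j)z_j=\tau_\lambda(g,g)+L^{-1}g^\top(A\otimes E)^\dagger g .
\]

When we pass to $\mathcal D'$, the first term of $\cN(g)$ grows by at most $O(\eps)\cN(g)$. The second becomes $\sum_j\sum_{i:\hat\alpha_i>0}(o_i^\top z_j)^2$, so it does not grow. Thus $\cN(g)$ at most doubles. Moreover, $\mathcal D'$ satisfies \eqref{eq:moment} with the same $L$ and the same $E$. By Lemma~\ref{lem:eig}(a) and $x_1\ge1$, all the ratios $\hat\alpha_i/\alpha_1$ are at most $2$. We may therefore repeat the argument on $\mathcal D'$ with the factors exchanged, with these ratios in place of $\gamma_j/\gamma_1$.

The total error is $O(\eps)\sqrt{\cN(g)\cN(g')}$. Finally, for $g\in\range(F)$ each of the two terms of $\cN(g)$ is at most $\tau_0(g,g)$, by \eqref{eq:coord} and $Q_j\preceq I$.
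\end{proof}

\begin{remark}
The proof splits $h(x,\rho)$ into the K-FAC part $f(x)$ and a correction. The K-FAC part is a matrix function of $\hat X$ and costs $D_A/\eps^2$. The correction depends on the individual eigenvectors. Up to a constant, turning the $i$-th eigenvector by an angle $\theta$ changes the normalized score by at most $\psi(x_i)\theta$. The correction is at most $x_i^2$, which is why gaps below $\sqrt\eps$ do not matter.
\end{remark}

\subsection{Regularized Projection: Lower Bounds}\label{sec:lower}

The sensitivity $\psi(x_i)$ is attained by the self-influence of a training example. As a result, no sketch or decoder avoids the term $G_A$.

\begin{theorem}[Gap lower bound for a single score]\label{thm:gap}
Let $\lambda>0$ and $0<\eps\le1/80$.
\begin{itemize}
\item[(i)] Every pointwise $\eps$-accurate scheme has $m_A\ge c\min\{d_A-r_A,\ G_A(80\eps)/\eps^2\}$.
\item[(ii)] Suppose pointwise accuracy is required only on the datasets in $\mathcal C$ whose empirical Fisher lies between $\frac L2A\otimes E$ and $LA\otimes E$. Then the same bound holds with $G_A(80\eps)$ replaced by $\max_{i:\,x_{i+1}\ge1}x_ix_{i+1}/(x_i-x_{i+1})^2$.
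\end{itemize}
\end{theorem}

\begin{proof}
Let $i$ attain the relevant maximum. Write $y=x_i$, $y'=x_{i+1}$ and $\kappa=(y-y')/\sqrt{yy'}$. Let $R_\theta$ be the rotation by $\theta$ in the plane of $b_i$ and $b_{i+1}$. We use hard datasets with $R=R_\theta$ and $Q_{i+1,i+1}=1$, so that $g=g(b_{i+1})$ is a known multiple of a training gradient. Write $\tau(\theta)=\tau_\lambda(g,g)$.

\emph{The score moves.} For (i), take $Q=I-b_ib_i^\top$ and put $w=\sin^2\theta$. By \eqref{eq:hard}, $\tau_0(g,g)\le2$ and $\tau(\theta)=f(yw)+f(y'(1-w))$. Hence
\[
\tau(\theta)-\tau(0)=\frac{yw}{1+yw}-\frac{y'w}{(1+y')(1+y'(1-w))}
\ge\frac{yw}{1+yw}-\frac{yw}{1+y}=\frac{y^2w(1-w)}{(1+yw)(1+y)} .
\]
Let $\theta_0=\arctan\big((1+y)^{-1/2}\big)$, so that $w=1/(2+y)$. At $\theta_0$ the right side equals $y^2/(2(1+y)(2+y))$, which is at least $\sigma:=f(y)^2/4$. We have $\sigma/\theta_0\ge\psi(y)/4$. Also $f(y)\ge\min\{y,1\}/2\ge\sqrt{20\eps}$, so $\sigma\ge5\eps$.

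For (ii), take $Q=I-\frac12b_ib_i^\top$, which is allowed by \eqref{eq:fisher}. Again $\tau_0(g,g)\le2$. With $\theta_0=\pi/4$ and $y'\ge1$,
\[
\tau(\theta_0)-\tau(0)\ge h(y',3/4)-h(y',1)\ge\sigma:=1/14\ge5\eps .
\]

In both cases, cut $[0,\theta_0]$ into $\lfloor\sigma/(5\eps)\rfloor$ equal pieces. One piece has endpoints $\theta,\theta'$ with
\[
|\tau(\theta)-\tau(\theta')|\ge5\eps,\qquad|\theta-\theta'|\le10\eps\theta_0/\sigma .
\]
The allowed error is at most $2\eps$. An accurate decoder therefore distinguishes $\theta$ from $\theta'$ with probability $2/3$ under each.

\emph{The sketch barely moves.} Fix all columns of $U$ other than $i$ and $i+1$. Let these two form a uniform frame in the orthogonal complement of the others, which has dimension $d=d_A-r_A+2$. We may assume $m:=m_A\le(d_A-r_A)/12$, so that $m+5\le d/2$. The decoder's input depends on $\theta$ only through $V\diag(\alpha_i,\alpha_{i+1})^{1/2}R_\theta^\top$, with $V$ as in \eqref{eq:density} for $k=2$. By Lemma~\ref{lem:tv} in Appendix~\ref{app:lower}, the two laws of this matrix are at total variation distance at most $\frac\kappa2|\theta-\theta'|\sqrt{2m}$. This distance must be at least $1/3$, and so
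\[
m\ge\frac{(\sigma/\theta_0)^2}{450\,\kappa^2\eps^2}.\qedhere
\]
\end{proof}

\begin{remark}
Theorems~\ref{thm:unreg} and~\ref{thm:gap}(i) also hold for an unfactorized oblivious sketch $P\in\R^{m\times d_Ad_E}$ of the gradients, with $m$ in place of $m_A$. Build the hard dataset as if $r_E=1$, and supply the other eigenvalues of $E$ by examples of the form $(0,e)$. Every gradient is then of the form $a\otimes v_1$, and $a\mapsto P(a\otimes v_1)$ is a sketch of the activations with $m$ rows.
\end{remark}

The second obstruction does not involve gaps. Many small eigenvalues can together blur the leading eigenvector.

\begin{theorem}[Trace lower bound for all scores]\label{thm:trace}
Let $0<\lambda\le L\alpha_1\gamma_1$ and $0<\eps\le c$. If $d_A$ is large enough in terms of $\alpha,\gamma,L,\lambda,\eps$, then every uniformly $\eps$-accurate scheme has $m_A\ge cT_A/\eps^2$.
\end{theorem}

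The proof is in Appendix~\ref{app:lower}. Since $D_A\le1+T_A(1+\log r_A)$, and $T_A\ge1$ when $x_2\ge1$, Theorems~\ref{thm:upper}, \ref{thm:gap} and~\ref{thm:trace} together give Main Result~3.

\section{Examples and Discussion}\label{sec:examples}

Two nearly equal eigenvalues make $G_A$ arbitrarily large. So no function of the rank, $\lambda$ and $\eps$ bounds the required sketch size. Well-separated spectra are costly too.

\begin{corollary}[A lower bound free of gaps]\label{cor:every}
If $x_k\ge1$ for some $k\ge2$, then $G_A(\eps)\ge\max\{(k-1)^2/32,\ x_2/8\}$ for all $\eps\le1$.
\end{corollary}

\begin{proof}
We have $G_A(\eps)\ge G_A(1)$. Lemma~\ref{lem:space}(a) gives $(k-1)/(2\sqrt{G_A(1)})\le1/\psi(x_k)\le2^{3/2}$, which is the first bound. The term $i=1$ of $G_A(1)$ is at least $\psi(x_1)^2x_2/x_1=f(x_1)^3x_2\ge x_2/8$.
\end{proof}

The table lists three standard spectra, each with $k$ eigenvalues at or above the regularization level, where $2\le k\le r_A$ and $L=1$. Constants may depend on $s$.

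\begin{center}
\begin{tabular}{lccc}
\toprule
Spectrum & $D_A$ & K-FAC: sufficient $m_A$ & EK-FAC: optimal $m_A$\\
\midrule
$x_i=(k/i)^s$, $1<s\le2$ & $k$ & $k/\eps^2$ & $k^2/\eps^2$\\
$x_i=(k/i)^s$, $s>2$ & $k$ & $k/\eps^2$ & $k^s/\eps^2$\\
$x_i=2^{k-i}$ & $k$ & $k/\eps^2$ & $2^k/\eps^2$\\
\bottomrule
\end{tabular}
\end{center}

The K-FAC column is \citet[Theorem 6]{hu}. For the last column, note that $\psi(x)^2\asymp\min\{x,x^4\}$. The ratio $x_ix_{i+1}/(x_i-x_{i+1})^2$ has order $i^2$ for power laws and order $1$ for the geometric spectrum. Hence $G_A(\eps)$ has order $k^{\max\{2,s\}}$ or $2^k$, for every $\eps\le1$. In all three cases $D_A\lesssim G_A$. For large $d_A$, the last column is therefore necessary for one score, and it is sufficient for all scores after multiplication by the cube of its logarithm.

\paragraph{Small Corrections.}
For power laws, Theorem~\ref{thm:gap}(ii) shows that $k^2/\eps^2$ rows remain necessary even when K-FAC is within a factor of two of the empirical Fisher. If both factors have such spectra, the total size $m_Am_E$ rises from order $k^2/\eps^4$ for K-FAC to at least order $k^4/\eps^4$.

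\paragraph{Order of Operations.}
Suppose instead that $F$ is fitted to the unprojected data and only then compressed to $PFP^\top$ by a dense Gaussian sketch. Then \citet[Theorem 2]{hu} applies, and the effective dimension of $F$ suffices. That method uses information absent from the projected data, so our lower bounds do not cover it. They also do not cover data-dependent projections such as those of \citet{heo}. What they show is that the preliminary work in the original dimension cannot be replaced by a better oblivious sketch or a better decoder.

\section{Conclusion}

When EK-FAC influence is computed from projected data, the sketch must resolve individual eigenvectors of the Kronecker factors. Its size is then governed by $T_A+G_A$, which can be much larger than both the effective dimension and the rank.

Several questions remain. Our bounds differ by logarithmic factors, and the upper bound is proved only for Gaussian sketches. We do not treat test gradients outside $\range(A)\otimes\range(E)$, which cause the leakage studied by \citet{hu}. Finally, the lower bounds are worst-case over datasets with given spectra, and a particular dataset may be easier. For example, if the empirical Fisher equals $A\otimes E$, then EK-FAC coincides with K-FAC both before and after projection. We have not measured where trained networks fall between these extremes.

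\appendix

\section{Proofs for Section~\ref{sec:upper} (Upper Bound)}\label{app:upper}

We drop the subscript $A$. The function $\psi(x)=\sqrt x\,f(x)^{3/2}=f(x)^2\sqrt{1+x}$ is increasing and satisfies $\psi(2x)\le4\psi(x)$. We use three published facts.

\begin{itemize}
\item[(F1)] \emph{Ridge embedding} (\citealp{cnw}; \citealp[proof of Theorem 2]{hu}). If $m\ge C\eps^{-2}(D+\log(1/\delta))$, then $-\eps(I+X)\preceq\hat X-X\preceq\eps(I+X)$ with probability at least $1-\delta$. For $\eps\le1/2$, inverting this inequality gives $\|f(\hat X)-f(X)\|\le2\eps$.
\item[(F2)] \emph{Hanson--Wright inequality} \citep{rv}. Let $w,w'\sim N(0,I_m/m)$ be independent and let $B$ be symmetric. Each of $|w^\top Bw-\tr B/m|$ and $|w^\top Bw'|$ exceeds $s\|B\|$ with probability at most $2\exp(-cm\min\{s,s^2\})$.
\item[(F3)] \emph{Sylvester equation} \citep{dk}. Let $B,B'$ be symmetric. Suppose the spectrum of $B'$ lies in an interval and the spectrum of $B$ is at distance at least $s$ from that interval. Then $\|Y\|\le\|YB'-BY\|/s$ for every $Y$.
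\end{itemize}

\subsection{Spacing of the Spectrum}

\begin{lemma}\label{lem:space}
Let $\eps\in(0,1]$, let $M\ge G(\eps)$ be positive, and put $\cJ=\{i:x_i\ge\sqrt\eps\}$.
\begin{itemize}
\item[(a)] For $i<k$ in $\cJ$, we have $1/\psi(x_k)-1/\psi(x_i)\ge(k-i)/(2\sqrt M)$. In particular, $|\cJ|\le1+6\sqrt M/\eps$.
\item[(b)] If $M\ge1$ and $i\in\cJ$, then $\sum_{k\in\cJ\setminus\{i\}}x_k/|x_i-x_k|\lesssim\eps^{-1}\sqrt M\log(2M/\eps)$.
\item[(c)] If $i\ne k$ lie in $\cJ$ and $f(x_i)/f(x_k)\in[1/8,8]$, then $\psi(x_i)\sqrt{x_ix_k}/|x_i-x_k|\lesssim\sqrt M/|i-k|$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\psi_i=\psi(x_i)$. For $i\in\cJ$ we have $\psi_i\ge\psi(\sqrt\eps)\ge\eps/3$.

(a) Let $l,l+1\in\cJ$ and $u=\sqrt{x_l/x_{l+1}}$. The definition of $G$ gives $u-1/u\ge\psi_l/\sqrt M$. Also $\psi_l/\psi_{l+1}\ge u$. Therefore
\[
\frac1{\psi_{l+1}}-\frac1{\psi_l}\ge\frac{u-1}{\psi_l}\ge\frac{u-1/u}{2\psi_l}\ge\frac1{2\sqrt M}.
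\]
Sum over $l$. The bound on $|\cJ|$ follows from $1/\psi_k\le3/\eps$.

(b) The definition of $G$ also gives $x_l-x_{l+1}\ge x_{l+1}\eps/(3\sqrt M)$. Summing, we get $|x_i-x_k|\ge|i-k|\min\{x_i,x_k\}\,\eps/(3\sqrt M)$. Hence $x_k/|x_i-x_k|\le1+3\sqrt M/(\eps|i-k|)$. Now sum over $k$ and use the bound on $|\cJ|$.

(c) Since $\psi$ is increasing, we may assume $i<k$. Put $u=\sqrt{x_i/x_k}$. Then $\psi_i/\psi_k\le\min\{u^4,8^{3/2}u\}$, so $\psi_i/\psi_k-1\lesssim u-1\le u-1/u$. By (a), the quantity to be bounded is
\[
\frac{\psi_i}{u-1/u}\lesssim\frac{1}{1/\psi_k-1/\psi_i}\le\frac{2\sqrt M}{k-i}.\qedhere
\]
\end{proof}

\subsection{Weighted Control of the Sketched Eigenbasis}

\begin{lemma}\label{lem:eig}
Let $\eps\le c$, $M=1+G(\eps)$ and $m\ge C\eps^{-2}\big(D+M\log^3\frac{2M}{\eps\delta}\big)$. With probability at least $1-\delta$, every eigendecomposition $\hat X=\sum_i\hat x_io_io_i^\top$ can be ordered and signed so that the following hold for some set $\cI$ of indices.
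\begin{itemize}
\item[(a)] $-\eps(I+X)\preceq\hat X-X\preceq\eps(I+X)$.
\item[(b)] $|\hat x_i-x_i|\le\min\{4\eps(1+x_i),\,x_i/2\}$ for $i\in\cI$, and $x_i,\hat x_i\lesssim\sqrt\eps$ for $i\notin\cI$.
\item[(c)] The matrix $\Xi=\sum_{i\in\cI}(o_i-b_i)b_i^\top$ satisfies $\|\Xi\,\psi(X)\|\lesssim\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\cJ$ be as in Lemma~\ref{lem:space}, and put $\ell=\log(2M/\eps)$. Let $\bar r\ge1$ be the bound in Lemma~\ref{lem:space}(b), a constant multiple of $\ell\sqrt M/\eps$. Put $\eta=1/(32\bar r)$.

\paragraph{Step 1: two events.}
Let $w_k$ be the columns of $W$, and let $N=\sum_{k\notin\cJ}x_kw_kw_k^\top$. By (F1), (a) holds with probability at least $1-\delta/2$. The nonzero eigenvalues of $N$ are those of the principal submatrix of $\hat X$ indexed by the complement of $\cJ$. So (a) gives $\|N\|\le2\sqrt\eps$.

The vectors $w_k$, $k\in\cJ$, are independent of $N$. By (F2) and a union bound, the inequalities
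\begin{equation}\label{eq:hw}
\big|w_k^\top N^\nu w_l-\mathbf 1_{k=l}\tr(N^\nu)/m\big|\le(\nu+1)\eta\|N\|^\nu\qquad(k,l\in\cJ,\ \nu=0,1,2,\dots)
\end{equation}
all hold except with probability $2|\cJ|^2\sum_\nu e^{-cm\eta^2(\nu+1)}$. This is at most $\delta/2$ by our choice of $m$. Assume from now on that (a) and \eqref{eq:hw} hold.

\paragraph{Step 2: large eigenvectors are localized.}
Let $\hat Xp=\zeta p$ with $\|p\|=1$ and $\zeta\ge8\sqrt\eps$. Put $y=WX^{1/2}p$. Then $\|y\|^2=\zeta$ and $\zeta p_k=\sqrt{x_k}\,w_k^\top y$ for all $k$. Using these equations for $k\notin\cJ$, we get
\begin{equation}\label{eq:tail}
\sum_{k\notin\cJ}p_k^2=\frac{y^\top Ny}{\zeta^2}\le\frac14,\qquad y=(I-N/\zeta)^{-1}\sum_{l\in\cJ}\sqrt{x_l}\,p_lw_l .
\end{equation}
Let $\mu=\tr\big((I-N/\zeta)^{-1}\big)/m\ge1$. By the Neumann series and \eqref{eq:hw},
\[
\big|w_k^\top(I-N/\zeta)^{-1}w_l-\mu\mathbf 1_{k=l}\big|\le\eta\sum_\nu(\nu+1)4^{-\nu}\le2\eta\qquad(k,l\in\cJ).
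\]
Put $S=\sum_{l\in\cJ}\sqrt{x_l}\,|p_l|$. The equations for $k\in\cJ$ now give $|\zeta/\mu-x_k|\,|p_k|\le2\eta\sqrt{x_k}\,S$.

Choose $i\in\cJ$ with $x_i$ closest to $\zeta/\mu$. For every other $k\in\cJ$ we have $|\zeta/\mu-x_k|\ge|x_i-x_k|/2$, and so $|p_k|\le4\eta\sqrt{x_k}\,S/|x_i-x_k|$. Multiplying by $\sqrt{x_k}$ and summing gives $S\le\sqrt{x_i}+4\eta\bar rS$. Thus $S\le2\sqrt{x_i}$, and
\begin{equation}\label{eq:entry}
|p_k|\le8\eta\,\frac{\sqrt{x_ix_k}}{|x_i-x_k|}\qquad(k\in\cJ\setminus\{i\}).
\end{equation}
Since $x_i/|x_i-x_k|\le1+\bar r$, the squares of these entries sum to at most $64\eta^2\bar r(1+\bar r)\le1/8$. With \eqref{eq:tail}, this gives $p_i^2\ge5/8$.

Two orthonormal vectors cannot both have this property for the same $i$. We may therefore label $p$ as $o_i$, with the sign that makes $p_i$ positive. Let $\cI\subseteq\cJ$ be the set of labels used in this way. Assign the remaining labels arbitrarily to the eigenvectors with eigenvalue below $8\sqrt\eps$, and let $O=(o_1,\dots,o_r)$.

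\paragraph{Step 3: eigenvalues with labels in $\cI$.}
Let $Z=(I+X)^{-1/2}(\hat X-X)(I+\hat X)^{-1/2}O$. By (a), $\|Z\|\le\eps/\sqrt{1-\eps}\le2\eps$. Its entries are
\[
Z_{ki}=\frac{(\hat x_i-x_k)\,O_{ki}}{\sqrt{(1+x_k)(1+\hat x_i)}} .
\]
For $i\in\cI$, the diagonal entry gives $|\hat x_i-x_i|\le3\eps\sqrt{(1+x_i)(1+\hat x_i)}$. Hence $|\hat x_i-x_i|\le4\eps(1+x_i)$. This is at most $x_i/2$, because $x_i\ge\sqrt\eps$ and $\eps$ is small. In particular, $f(\hat x_i)/f(x_i)\in[1/2,2]$ and $\psi(\hat x_i)/\psi(x_i)\in[1/4,4]$.

\paragraph{Step 4: the operator norm.}
Let $\Gamma$ have entries $\Gamma_{ki}=O_{ki}\psi(\hat x_i)$ for $i\in\cI$ and $k\ne i$, and zero elsewhere. We claim that $\|\Gamma\|\lesssim\eps$. For integers $\nu\ge0$, put
\[
\cI_\nu=\{i\in\cI:2^{-\nu-1}<f(\hat x_i)\le2^{-\nu}\},\qquad\mathcal K_\nu=\{k:f(x_k)\notin[2^{-\nu-2},2^{-\nu+1}]\}.
\]
By Step 3, $\cI_\nu$ and $\mathcal K_\nu$ are disjoint. Let $Y$ be the $\mathcal K_\nu\times\cI_\nu$ matrix with entries $O_{ki}\sqrt{1+\hat x_i}$. Then
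\[
Y_{ki}\,\big(f(\hat x_i)-f(x_k)\big)=Z_{ki}/\sqrt{1+x_k},
\]
so (F3) gives $\|Y\|\le2^{\nu+3}\eps$. On this block $\Gamma_{ki}=Y_{ki}f(\hat x_i)^2$, so the block of $\Gamma$ has norm at most $2^{3-\nu}\eps$. Together these blocks have norm at most $16\eps$.

Every other nonzero entry $\Gamma_{ki}$ has $f(x_k)/f(\hat x_i)\in[1/4,4]$. Then $x_k\ge f(8\sqrt\eps)/4\ge\sqrt\eps$, so $k\in\cJ$. Also $f(x_k)/f(x_i)\in[1/8,8]$. By \eqref{eq:entry} and Lemma~\ref{lem:space}(c), $|\Gamma_{ki}|\lesssim\eta\sqrt M/|i-k|$. The absolute row and column sums of this part of $\Gamma$ are $O(\eta\sqrt M\ell)=O(\eps)$, and so is its norm. This proves the claim.

For $i\in\cI$, we have $(1-O_{ii})\psi(\hat x_i)\le(1-O_{ii}^2)^{1/2}\psi(\hat x_i)=\|\Gamma b_i\|\lesssim\eps$. Since $\psi(x_i)\le4\psi(\hat x_i)$, (c) follows.

\paragraph{Step 5: the remaining eigenvalues.}
Let $k\notin\cI$, so that $\hat x_k<8\sqrt\eps$. For $x\ge\sqrt\eps$ we have $f(x)/\psi(x)^2=(1+x)^2/x^3\le4\eps^{-3/2}$. Therefore
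\[
f(x_k)\le2\eps+\sum_if(\hat x_i)O_{ki}^2\le2\eps+8\sqrt\eps+4\eps^{-3/2}\|\Gamma\|^2\lesssim\sqrt\eps .
\]
As $\eps$ is small, this gives $x_k\lesssim\sqrt\eps$ and completes (b).
\end{proof}

\subsection{Stability of the Eigenvalue Correction}

\begin{lemma}\label{lem:stab}
Suppose (a)--(c) of Lemma~\ref{lem:eig} hold with $\eps\le c$. For all $t\in(0,2]$ and $0\preceq Q\preceq I$, the matrices $\Phi=\Phi(tx,I,Q)$ and $\hat\Phi=\Phi(t\hat x,O,Q)$ satisfy
\[
\big\|(I+\Phi)^{-1/2}(\hat\Phi-\Phi)(I+\Phi)^{-1/2}\big\|\lesssim\eps .
\]
\end{lemma}

\begin{proof}
Replacing $(X,\hat X)$ by $(tX,t\hat X)$ preserves (a)--(c), with $2\eps$ in place of $\eps$. So assume $t=1$. Write $h=f+\varphi$, where
\[
\varphi(x,\rho)=(1-\rho)f(x)h(x,\rho)\in[0,x^2]\qquad(0\le\rho\le1).
\]
Note that $f(x)\le h(x,\rho)\le x$. Put $\rho_i=Q_{ii}$ and $\hat\rho_i=o_i^\top Qo_i$. Let $h_i,\varphi_i$ be the values of $h,\varphi$ at $(x_i,\rho_i)$, and let $\hat h_i,\hat\varphi_i$ be their values at $(\hat x_i,\hat\rho_i)$. We first show that
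\begin{equation}\label{eq:scalar}
|\hat\varphi_i-\varphi_i|\lesssim\eps(1+h_i),\qquad\hat\varphi_i\lesssim f(x_i)h_i\qquad(i\in\cI).
\end{equation}
By (c), $|\sqrt{\hat\rho_i}-\sqrt{\rho_i}|\le\|o_i-b_i\|\lesssim\eps/\psi(x_i)$.

Suppose $x_i\ge1$, so that $\psi(x_i)\ge\sqrt{x_i}/3$. The number $h_i^{-1/2}$ is the length of the vector $(\sqrt{\rho_i},x_i^{-1/2})$. Passing to $(\hat x_i,\hat\rho_i)$ changes each coordinate by $O(\eps x_i^{-1/2})$. Hence $\hat h_i=(1+O(\eps))h_i$. Also $f(\hat x_i)=f(x_i)+O(\eps)$, and \eqref{eq:scalar} follows.

Suppose $x_i<1$, so that $\psi(x_i)\ge x_i^2/3$. We have $|\partial_x\varphi|\le1$ and $|\partial_\rho\varphi|=h^2\le x^2$. Hence $|\hat\varphi_i-\varphi_i|\le|\hat x_i-x_i|+x_i^2|\hat\rho_i-\rho_i|\lesssim\eps$. Also $\hat\varphi_i\le\hat x_i^2\lesssim f(x_i)h_i$. This proves \eqref{eq:scalar}.

Let $\Delta$ and $\hat\Delta$ be diagonal, with entries $\varphi_i$ and $\hat\varphi_i$ on $\cI$ and zero elsewhere. Then
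\begin{align*}
\hat\Phi-\Phi={}&\big(f(\hat X)-f(X)\big)+\sum_{i\notin\cI}\big(\hat\varphi_io_io_i^\top-\varphi_ib_ib_i^\top\big)\\
&+(\hat\Delta-\Delta)+\big(\Xi\hat\Delta+\hat\Delta\Xi^\top\big)+\Xi\hat\Delta\Xi^\top .
\end{align*}
Multiply on both sides by $(I+\Phi)^{-1/2}=\diag\big((1+h_i)^{-1/2}\big)\preceq I$. The first three terms become $O(\eps)$ by (a), (b) and \eqref{eq:scalar}, respectively. For the fourth term, use (c) together with
\[
\frac{\hat\varphi_i}{\sqrt{1+h_i}}\lesssim\frac{f(x_i)h_i}{\sqrt{1+h_i}}\le\frac{f(x_i)x_i}{\sqrt{1+x_i}}=\psi(x_i).
\]
For the fifth term, $\hat\varphi_i\lesssim x_if(x_i)\lesssim\psi(x_i)+\psi(x_i)^2$. Since $\|\Xi\|\le2$,
\[
\|\Xi\hat\Delta\Xi^\top\|\lesssim\|\Xi\psi(X)\|\,\|\Xi\|+\|\Xi\psi(X)\|^2\lesssim\eps .\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:lower} (Lower Bounds)}\label{app:lower}

\subsection{Information in a Sketched Plane}

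\begin{lemma}\label{lem:tv}
Let $V$ consist of the top $m$ rows of a uniform $d\times2$ frame, where $d\ge m+6$. Let $\Lambda=\diag(\alpha,\alpha')$ with $\alpha>\alpha'>0$, and put $\kappa=(\alpha-\alpha')/\sqrt{\alpha\alpha'}$. Let $p_\theta$ be the density of $Z=V\Lambda^{1/2}R_\theta^\top$, where $R_\theta$ is the rotation of $\R^2$ by $\theta$. Then
\[
d_{\mathrm{TV}}(p_\theta,p_{\theta'})\le\frac\kappa2\,|\theta-\theta'|\sqrt{\frac{md}{d-m-5}} .
\]
\end{lemma}

\begin{proof}
Put $q=d-m$ and $K_\theta=R_\theta\Lambda R_\theta^\top$. By \eqref{eq:density}, $p_\theta(Z)$ is proportional to $\det(K_\theta-Z^\top Z)^{(q-3)/2}$ on $\{Z^\top Z\prec K_\theta\}$, with a constant that does not depend on $\theta$. The exponent exceeds $1$, so $p_\theta(Z)$ is continuously differentiable in $\theta$. With $B=I-V^\top V$, we have
\[
K_\theta-Z^\top Z=R_\theta\Lambda^{1/2}B\Lambda^{1/2}R_\theta^\top,\qquad
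R_\theta^\top(\partial_\theta K_\theta)R_\theta=(\alpha-\alpha')\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Hence $\partial_\theta\log p_\theta=(q-3)\,\kappa\,(B^{-1})_{12}$.

Let $S_1,S_2$ be independent standard $2\times2$ Wishart matrices with $m$ and $q$ degrees of freedom. A uniform frame is the polar factor of a Gaussian matrix, so $B$ has the law of $(S_1+S_2)^{-1/2}S_2(S_1+S_2)^{-1/2}$. The inverse of this matrix has the same eigenvalues as $I+\Sigma^{1/2}S_1\Sigma^{1/2}$, where $\Sigma=S_2^{-1}$. Both laws are invariant under orthogonal conjugation, so they are equal.

Given $\Sigma$, the matrix $\Sigma^{1/2}S_1\Sigma^{1/2}$ is Wishart with scale $\Sigma$. Its off-diagonal entry has second moment $m(m+1)\Sigma_{12}^2+m\Sigma_{11}\Sigma_{22}$. For $q\ge6$, the inverse Wishart moments are \citep{rosen}
\[
\mathbb E\,\Sigma_{12}^2=\frac1{(q-2)(q-3)(q-5)},\qquad\mathbb E\,\Sigma_{11}\Sigma_{22}=\frac{q-4}{(q-2)(q-3)(q-5)} .
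\]
Therefore
\[
\mathbb E(\partial_\theta\log p_\theta)^2=\kappa^2\,\frac{m(d-3)(q-3)}{(q-2)(q-5)}\le\frac{\kappa^2md}{q-5}.
\]
By Cauchy--Schwarz, $\int|\partial_\theta p_\theta|$ is at most the square root of this quantity. Integrating over $\theta$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trace}}

\begin{proof}
Let $k$ attain the maximum in $T_A$. We may assume $m:=m_A\le T_A/\eps^2$. Put $\beta=1000\eps$ and $t=\beta/\sqrt{x_1}$. Since $x_1\ge1$, we have $t\le\beta$. For $\theta$ in the span of $b_2,\dots,b_{k+1}$ with $\|\theta\|\le t$, let
\[
\Omega=\theta b_1^\top-b_1\theta^\top,\qquad R_\theta=e^{\Omega}=(o_1,\dots,o_r).
\]
Use the hard dataset with $R=R_\theta$, a uniform frame $U$, and $Q=\diag\big(1/(4x_1),1,\dots,1\big)$. Since $Q\succ0$, every $g(z)$ lies in $\range(F)$. By a volume argument, the ball $\{\|\theta\|\le t\}$ contains a set $\Theta$ of at least $16^k$ points at mutual distance at least $t/16$.

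\paragraph{Accurate scores identify $\theta$.}
We have $o_1^\top Qo_1\in[\frac1{4x_1},\frac1{4x_1}+t^2]$, and $o_i^\top Qo_i\in[1-t^2,1]$ for $i\ge2$. So the numbers $h_i=h(x_i,o_i^\top Qo_i)$ satisfy $h_1=\frac45x_1+O(\beta^2x_1)$ and $h_i=f(x_i)+O(t^2)$ for $i\ge2$. The matrix $H=\diag(h_i)$ has norm at most $x_1$, and hence
\[
\Phi_\theta:=\Phi(x,R_\theta,Q)=R_\theta HR_\theta^\top=H+\Omega H-H\Omega+O(x_1t^2).
\]
For a unit vector $w\perp b_1$, it follows that
\[
w^\top\Phi_\theta b_1=\sum_{i\ge2}\big(\tfrac45x_1-f(x_i)\big)w_i\theta_i+O(\beta^2\sqrt{x_1}).
\]
Each coefficient $\frac45x_1-f(x_i)$ is at least $\frac3{10}x_1$, because $f(x_i)\le f(x_1)\le x_1/2$. Take distinct $\theta,\theta'\in\Theta$ and $w=(\theta-\theta')/\|\theta-\theta'\|$. For small $\eps$,
\[
w^\top(\Phi_\theta-\Phi_{\theta'})b_1\ge\big(\tfrac{3}{160}\beta-O(\beta^2)\big)\sqrt{x_1}>8\eps\sqrt{x_1}.
\]
By \eqref{eq:hard}, $\tau_0(g(b_1),g(b_1))\le4x_1$ and $\tau_0(g(w),g(w))\le4x_1t^2+2\le4$. The allowed error on the query $(g(w),g(b_1))$ is thus at most $4\eps\sqrt{x_1}$. On the event of uniform accuracy, the answers to these finitely many queries determine $\theta\in\Theta$.

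\paragraph{The sketch carries little information.}
The decoder's input depends on $\theta$ only through $V\Lambda^{1/2}R_\theta^\top$, where $V$ consists of the top $m$ rows of a uniform $d_A\times r$ frame. For large $d_A$, the matrix $\sqrt{d_A}\,V$ is within total variation distance $1/6$ of a standard Gaussian matrix. So a uniform $\theta\in\Theta$ can be identified, with probability at least $1/2$, from $m$ independent samples of $N(0,R_\theta\Lambda R_\theta^\top)$. By Fano's inequality, the mutual information between $\theta$ and these samples is at least $\frac12k\log16-\log2\ge k\log2$.

The mutual information is at most the largest Kullback--Leibler divergence from the law of the samples at $\theta=0$. The off-diagonal entries of $R_\theta$ lie in the first $k+1$ rows and columns, and their squares sum to at most $\|R_\theta-I\|_F^2\le2t^2$. The divergence is therefore
\[
\frac m2\Big(\sum_{i,l}(R_\theta)_{il}^2\,\frac{\alpha_l}{\alpha_i}-r\Big)\le mt^2\,\frac{x_1}{x_{k+1}}=\frac{m\beta^2}{x_{k+1}} .
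\]
Comparing the two bounds gives $m\ge kx_{k+1}\log2/\beta^2\gtrsim T_A/\eps^2$.
\end{proof}

\end{document}
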